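# Market equilibria for economies of scale beyond submodularity: tight value-query bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Jain, Vazirani and Ye (2005) showed that a Fisher market with economies of scale and differential prices can be solved in polynomial time when the cost of serving a group of buyers is submodular. We determine how far this extends. For $n$ buyers with linear utilities and monotone costs given by value oracles, the best factor to which polynomially many queries can approximate an equilibrium is:

1. $\Theta(\log^2 n)$ for fractionally subadditive costs. The algorithm is deterministic and runs in polynomial time. The lower bound holds for randomized algorithms.

2. $\Theta(\sqrt{n/\log n})$ for subadditive costs with randomization and unrestricted computation. In randomized polynomial time we obtain $O(\sqrt n)$, using the Shapley value.

3. $\Theta(n/\log n)$ for subadditive costs without randomization.

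The factor may be measured in the sellers' revenue, with every buyer exactly optimal, or in Nash welfare.

## 1 Introduction

The convex program of Eisenberg and Gale [5] finds the equilibrium of a linear Fisher market by maximizing Nash welfare. Jain, Vazirani and Ye [11] extended it to homothetic utilities and to goods that several buyers can consume at once. In their model, serving a group $T$ uses $f(T)$ units of a good. The supply may be divided among groups, and each buyer has her own price. The feasible pairs of consumption and supply form a *trading cone*.

For submodular $f$ they gave a separation oracle for this cone, and hence a polynomial time algorithm. They presented submodularity as one example and proposed a further study of trading cones.

An equilibrium exists whatever $f$ is, so the limits of the method are computational. Two weaker notions of economies of scale are classical in the theory of natural monopoly [15]:

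- A cost is *fractionally subadditive*, or supportable, if every group can divide its cost so that no subgroup pays more than it would alone.
- A cost is *subadditive* if serving two groups together never costs more than serving them apart.

Both arise in multicast, the application considered in [11]. The first describes network coding and the second describes routing on a tree (Section 7).

We find the best approximation factor for both classes when the algorithm may ask for the costs of polynomially many groups.

| Costs | Deterministic | Randomized |
|---|---|---|
| Fractionally subadditive | $\Theta(\log^2 n)$ | $\Theta(\log^2 n)$ |
| Subadditive | $\Theta(n/\log n)$ | $\Theta(\sqrt{n/\log n})$ |

The table is for linear utilities and monotone costs. The lower bounds need no complexity assumption. They hold in the set cover market of [11] with $n$ goods, equal budgets and identical utilities.

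All the upper bounds are attained in polynomial time except $O(\sqrt{n/\log n})$. There our polynomial time algorithm gives $O(\sqrt n)$, and we leave this gap in running time open. For Nash welfare, the upper bounds extend to concave homogeneous utilities and convex production, given suitable oracles (Theorem 3.2).

We know of no earlier approximation bounds for these markets beyond submodular costs. Tao, Xing and Zheng [17] recently extended the Eisenberg–Gale program to private, public and team goods with general convex production costs. Their dynamics assume that the producer's problem is solved exactly in each round. Our results measure what is lost when that problem has to be solved from cost quotes.

Value queries are well understood for other objectives. For welfare maximization in auctions with $n$ items, the two classes are about equally hard, with factor $n^{1/2\pm o(1)}$ [3, 12]. Here they are exponentially far apart.

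Our randomized lower bounds hide a random set, a method used in [8, 12, 16]. The weakness of deterministic value queries to subadditive functions was first shown, for sketching, by Badanidiyuru et al. [1]. In contract design, Dütting et al. [4] found polynomial hardness for subadditive functions within a constant factor of submodular ones. Our example in Section 5 has the same feature. Other borrowed tools are credited where they are used.

## 2 The model

There is a set $N$ of $n\ge2$ buyers, and there are $m$ goods in unit supply. Buyer $i$ has money $e_i>0$, with $\sum_i e_i=1$. Her utility is $u_i(x)=\sum_j u_{ij}x_{ij}$, where the $u_{ij}$ are nonnegative and not all zero. For a vector $w\in\mathbf R^N$ we write $w(T)=\sum_{i\in T}w_i$.

Good $j$ has a *cost function* $f_j:2^N\to\mathbf R_+$. Cost functions are always monotone, zero at the empty set and positive elsewhere. An allocation $x\ge0$ is *feasible* if there is a *schedule* $z\ge0$ such that

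$$\forall j:\ \sum_T f_j(T)z_{jT}\le1,\qquad\qquad \forall i,j:\ x_{ij}\le\sum_{T\ni i}z_{jT}. \tag{2.1}$$

These are conditions (5.8) and (5.9) of [11].

A cost function $f$ is *subadditive* if $f(S\cup T)\le f(S)+f(T)$ for all $S,T$. A vector $p\ge0$ is *subsidy-free* if $p(S)\le f(S)$ for all $S$. We call $f$ *fractionally subadditive* if every $T$ has a subsidy-free vector with $p(T)=f(T)$. This class is also known as XOS. It is closed under pointwise maximum and lies between the submodular and subadditive classes [6].

At prices $w\in\mathbf R_+^N$, the most that a seller with cost function $f$ can earn is

$$\rho_f(w)=\max_{T\ne\emptyset}\frac{w(T)}{f(T)}.$$

Finding a maximizing group is the *seller's problem*. By monotonicity, buyers with $w_i=0$ can be deleted from it.

An *$\alpha$-equilibrium* consists of a feasible allocation $x$ and prices $p_{ij}\ge0$ such that:

1. Each buyer $i$ spends exactly $e_i$, and $x_i$ maximizes her utility among the bundles she can afford.
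2. The sellers, who collect $1$ in total, could collect at most $\alpha$ at these prices. That is, $\sum_j\rho_{f_j}(p_{\cdot j})\le\alpha$.

For $\alpha=1$ this is an equilibrium with differential prices. The *Nash welfare* of $x$ is $W(x)=\prod_i u_i(x)^{e_i}$. Its maximum $W^*$ is attained at equilibrium [11].

An $\alpha$-equilibrium satisfies $W(x)\ge W^*/\alpha$. Indeed, for every feasible $x'$, the inequality of the means and the two conditions give

$$\frac{W(x')}{W(x)}\le\sum_i e_i\frac{u_i(x')}{u_i(x)}\le\sum_{i,j}p_{ij}x'_{ij}\le\alpha .$$

We prove lower bounds for Nash welfare and upper bounds for $\alpha$-equilibria, so each bound applies to both.

A *query* returns one value $f_j(T)$. All data are rational, with a known bound on their length. An algorithm outputs its schedule as a list, and every group on the list counts as queried. Randomized algorithms must succeed with probability $2/3$. For the seller's problem this probability can be amplified by repeating and keeping the best group. Lower bounds are for sufficiently large $n$.

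## 3 Passing between the market and a single seller

In this section we show that the market is as hard as the seller's problem, and no harder. We begin with the algorithmic direction, which uses the method of Frank and Wolfe [7].

**Theorem 3.1.** *Given a $\gamma$-approximation algorithm for the seller's problem, a $4\gamma$-equilibrium can be found with $O(mn^2\log n)$ calls to it and polynomial additional time.*

*Proof.* Let $x^0_{ij}=1/(nf_j(\{i\}))$. This allocation is feasible. By monotonicity, every feasible $x'$ satisfies $x'\le nx^0$.

We maintain a feasible $x^1$, initially $x^0$, and put

$$x=\frac{x^0+x^1}{2},\qquad p_{ij}=\frac{e_iu_{ij}}{u_i(x)}.$$

At these prices a bundle costs buyer $i$ exactly $e_i/u_i(x)$ times its utility. So condition 1 holds.

One call for each good gives a feasible $x'$ with $p\cdot x'\ge\sum_j\rho_{f_j}(p_{\cdot j})/\gamma$. If $p\cdot x'\le4$, we have a $4\gamma$-equilibrium.

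Otherwise replace $x^1$ by $(1-\eta)x^1+\eta x'$, where $\eta=1/(2n^2)$. This multiplies $u_i(x)$ by $1+\eta d_i$, where

$$d_i=\frac{u_i(x')-u_i(x^1)}{2u_i(x)}\in[-1,n],\qquad \sum_i e_id_i\ge\frac{4-2}{2}=1 .$$

Since $\ln(1+t)\ge t-t^2$ for $t\ge-1/2$, the value $\ln W(x)$ rises by at least $\eta-\eta^2n^2=1/(4n^2)$. We always have $W(x^0)/2\le W(x)\le nW(x^0)$, so there are at most $4n^2\ln(2n)$ updates. ∎

For the other direction, let $f$ be a cost function on $N=\mathbf Z_n$. Define the market $M(f)$ with goods $j\in\mathbf Z_n$, money $e_i=1/n$, coefficients $u_{ij}=1$ and costs $f_j(T)=f(T-j)$. A query to this market is one query to $f$.

**Lemma 3.1.** *In $M(f)$, a schedule whose groups all satisfy $|T|/f_j(T)\le r$ has Nash welfare at most $r$. Moreover, $W^*=\rho_f(\mathbf 1)$.*

*Proof.* Under such a schedule each good contributes at most $r$ to the sum of the utilities. So their arithmetic mean, and hence their geometric mean, is at most $r$. In particular $W^*\le\rho_f(\mathbf 1)$.

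If each good $j$ is spent entirely on the group $H+j$, every buyer has utility $|H|/f(H)$. This gives equality. ∎

**Lemma 3.2.** *Let $f^0$ be a fixed cost function with $\rho_{f^0}(\mathbf 1)\le r$. Let $f$ be a random cost function such that*

$$\Pr[\rho_f(\mathbf 1)\ge R]\ge\frac9{10},\qquad\qquad \forall T:\ \Pr[f(T)\ne f^0(T)]\le\frac1{10Q}.$$

*Then no randomized algorithm with $Q$ queries approximates Nash welfare within a factor smaller than $R/r$ on all the markets $M(f)$.*

*Proof.* Fix the algorithm's coins and consider its first $Q$ queries on $M(f^0)$. With probability at least $9/10$, the function $f$ agrees with $f^0$ on all of them. The run on $M(f)$ is then the same, and by Lemma 3.1 its output has Nash welfare at most $r$.

So $W(x)\le(r/R)W^*$ with probability at least $4/5$ over $f$ and the coins. The same holds for some fixed $f$. ∎

Next we allow the more general buyers and producers of [11]. The proof uses the ellipsoid method [9] with approximate separation, as in [2, 10].

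**Theorem 3.2.** *Let the utilities be concave, monotone, homogeneous of degree one and not identically zero. Suppose their values and supergradients at positive rational points can be computed exactly in polynomial time. Let the supply vector $y$ be chosen from a closed convex set $Y$ with a strong separation oracle. Assume that $[0,1/B]^m\subseteq Y\subseteq[0,B]^m$ and that all nonzero costs lie in $[1/B,B]$.*

*Then a $\gamma$-approximation algorithm for the seller's problem yields a feasible allocation with $W(x)\ge W^*/(4\gamma)$. The number of calls and the additional time are polynomial in the input size and $\log B$.*

*Proof.* We first give a test for a single good, with cost function $f$, proposed consumption $x\in\mathbf R_+^N$ and supply $y>0$. Run the ellipsoid method on the system

$$p\ge0,\qquad p\cdot x\ge2\gamma y,\qquad \forall T:\ p(T)\le f(T).$$

At a point $p$ satisfying the first two conditions, call the seller's algorithm. If the group it returns violates its inequality, use that inequality as the cut. There are two outcomes.

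- Some returned group violates nothing. Then $p/\gamma$ is subsidy-free. The inequality $(p/\gamma)\cdot x'\le y'$ is valid for the trading cone, and $(x,y)$ violates it.
- The method ends with an infeasible subsystem of polynomial size. By linear programming duality, its groups support a schedule that serves $x$ at cost below $2\gamma y$. We find this schedule by linear programming.

Now consider the convex set of feasible pairs $(x,y)$ for the whole market. It lies in $[0,B^2]^{nm+m}$ and contains a cube of side $1/(2B^2)$. Averaging that cube with an optimal point gives a feasible cube $C$, of side $1/(4B^2)$, on which $W\ge W^*/2$.

Run the ellipsoid method in this space. If the center has a nonpositive coordinate, or has $y\notin Y$, or gives the first outcome for some good, we have a cut that keeps all feasible points. Otherwise $x/(2\gamma)$ is feasible with supply $y$. We record it and cut with a supergradient of $\ln W$ at $x$. This discards only points of welfare at most $W(x)$.

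After polynomially many steps the ellipsoid has smaller volume than $C$. So a cut of the second kind has discarded a point of $C$. At that step $W(x)\ge W^*/2$, and the recorded allocation has welfare at least $W^*/(4\gamma)$. ∎

## 4 Fractionally subadditive costs

**Theorem 4.1.** *For fractionally subadditive costs, an $O(\log^2n)$-equilibrium can be found in deterministic polynomial time. There is a constant $c>0$ such that no randomized algorithm with $\exp(cn^{1/4})$ queries approximates Nash welfare within $c\log^2n$.*

We first give an algorithm for the seller's problem that will also be used in Section 5. Let $\kappa$ be a nondecreasing function. A *$(\beta,\kappa)$-share* for a nonempty group $U$ is a vector $c^U\ge0$, supported on $U$, such that

$$c^U(U)\ge f(U)/\beta,\qquad\qquad\forall T:\ c^U(T)\le\kappa(|T|)f(T).$$

Given prices $w>0$ and a set $A$, the *payment process* on $A$ runs as follows. Each $i\in A$ starts with a balance of $w_i$. While the set $U$ of buyers with positive balance is nonempty, each $i\in U$ pays at rate $c^U_i$.

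The process meets at most $n$ groups $U$. Recomputing shares as buyers drop out is familiar from the mechanisms of Moulin and Shenker [13]. Our shares need not be cross-monotone.

**Lemma 4.1.** *Suppose $w(U)/f(U)\le r$ for every group met by the process on $A$. Then for all $T\subseteq A$ and $\lambda\ge0$,*

$$w(T)\le\lambda\beta r\,\kappa(|T|)f(T)+e^{-\lambda}w(A).$$

*Proof.* Let $D(t)$ be the total balance at time $t$. While the current group is $U$,

$$D(t)\le w(U)\le rf(U)\le\beta r\,c^U(U)=-\beta rD'(t).$$

Hence $D(\lambda\beta r)\le e^{-\lambda}w(A)$. Until that time the members of $T$ pay at a total rate of at most $\kappa(|T|)f(T)$. ∎

Our algorithm for the seller's problem runs the process on each of the at most $n$ nonempty sets of the form $\{i:w_i\le\theta\}$. It returns the group of largest ratio that it meets.

The next lemma supplies the shares. It rests on the known fact that marginal costs are dominated by supporting prices. Dütting et al. [4] also combine this fact with repeated deletion of elements.

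**Lemma 4.2.** *For fractionally subadditive $f$, a $(1+\ln n,\,1)$-share for any group $U$ can be found with $O(n^2)$ queries.*

*Proof.* For $S\subseteq U$, let $d^S_i=f(S)-f(S\setminus\{i\})$. If $p$ is subsidy-free and $p(S)=f(S)$, then $d^S\le p$. So $d^S$ is subsidy-free.

Starting from $U$, repeatedly delete a buyer of least marginal cost. Let $S_t$ be the resulting set of size $t$. The deleted marginal costs add up to $f(U)$, so

$$f(U)\le\sum_{t=1}^{|U|}\frac{d^{S_t}(S_t)}{t}\le(1+\ln n)\max_t d^{S_t}(S_t).$$

Take the vector $d^{S_t}$ that attains the maximum. ∎

The algorithm loses one logarithm in the shares and a second in the payment process. We now build an example in which every algorithm loses both. Its basic step is to offer a hidden set $H$ a flat rate $b$.

**Lemma 4.3.** *Let $g$ be monotone and submodular with $g(\emptyset)=0$. For any $H\subseteq N$ and $b>0$, the function*

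$$g^H(T)=\min\{g(T),\ g(T\setminus H)+b\}$$

*is fractionally subadditive.*

*Proof.* Order $T$ with $T\setminus H$ first. Let $p$ be the vector of marginal costs in this order, extended by zero. Then $p(T)=g(T)$ and $p(T\setminus H)=g(T\setminus H)$. By submodularity, $p(S)\le g(S)$ for all $S$.

If $p(H)>b$, scale down the entries in $H$ until $p(H)=b$. Now $p(T)=g^H(T)$. For every $S$ we have both $p(S)\le g(S)$ and $p(S)\le g(S\setminus H)+b$. ∎

Let $K=\lfloor\log_{16}(n/2)\rfloor$, $s=4^K$ and $b=8^K$. Choose disjoint blocks $B_1,\dots,B_K$ of buyers, of sizes $n_k=2^kb$. They fit because $\sum_kn_k<2\cdot16^K\le n$. Let $B_0$ contain the remaining buyers. Define

$$\psi(t)=\sum_{l=0}^{t-1}\frac1{s+l},\qquad g_0(T)=K|T\cap B_0|,\qquad g_k(T)=n_k\,\psi(|T\cap B_k|)\quad(k\ge1).$$

Each $g_k$ is monotone and submodular.

Form $H$ by including each buyer of $B_k$, for $k\ge1$, independently with probability $q_k=2^{-k-2}$. Put

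$$f^0=\max_{0\le k\le K}g_k,\qquad\qquad f=\max_{0\le k\le K}g_k^H .$$

Both are fractionally subadditive cost functions, the second by Lemma 4.3.

**Lemma 4.4.** $\rho_{f^0}(\mathbf 1)\le9/K$.

*Proof.* Fix a nonempty $T$. Let $v=f^0(T)$, $t_k=|T\cap B_k|$ and $\Lambda=\ln(b/s)=K\ln2$. First, $t_0\le v/K\le v/\Lambda$.

The sizes $n_k$ double, so the blocks with $n_k\le2v/\Lambda$ hold at most $4v/\Lambda$ buyers in all.

For each of the other blocks,

$$\ln(1+t_k/s)\le\psi(t_k)\le v/n_k<\Lambda/2 .$$

Since $e^y-1\le ye^y$, this gives $t_k\le s(v/n_k)e^{\Lambda/2}$. As $\sum_k1/n_k\le1/b$, these blocks contribute at most $ve^{-\Lambda/2}\le v/\Lambda$.

Altogether $|T|\le6v/\Lambda\le9v/K$. ∎

**Lemma 4.5.** *For every $T$, $\ \Pr[f(T)\ne f^0(T)]\le K\exp(-2^K/12)$.*

*Proof.* Since $H$ misses $B_0$, we have $g_0^H=g_0$. Fix $k\ge1$, and let $t=|T\cap B_k|$ and $X=|T\cap B_k\cap H|$.

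The mean of $X$ is at most $\mu=q_k(s+t)$, and $\mu\ge2^{K-2}$. By the Chernoff bound, $X\le2\mu$ except with probability $e^{-\mu/3}\le\exp(-2^K/12)$. When $X\le2\mu$,

$$g_k(T)-g_k(T\setminus H)\le\frac{n_kX}{s+t-X}\le\frac{2q_kn_k}{1-2q_k}\le4q_kn_k=b,$$

and so $g_k^H(T)=g_k(T)$. A union bound over $k$ completes the proof. ∎

*Proof of Theorem 4.1.* For the upper bound, let $T^*$ solve the seller's problem, and let $r$ be the ratio that our algorithm finds. The set $A=\{i:w_i\le\max_{l\in T^*}w_l\}$ contains $T^*$ and has $w(A)\le nw(T^*)$. Lemma 4.1 with $\lambda=\ln(2n)$ and the shares of Lemma 4.2 give

$$\frac{w(T^*)}{f(T^*)}\le2\ln(2n)(1+\ln n)\,r .$$

Now apply Theorem 3.1.

For the lower bound, note that $f(H)\le b$ and $\mathbf E|H|=Kb/4$. By the Chernoff bound, $|H|\ge Kb/8$ with probability at least $9/10$, and then $\rho_f(\mathbf 1)\ge K/8$.

Lemmas 3.2, 4.4 and 4.5 exclude every factor below $K^2/72$ for algorithms with at most $\exp(2^K/12)/(10K)$ queries. Finally, $K=\Theta(\log n)$ and $2^K\ge(n/32)^{1/4}$. ∎

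## 5 Subadditive costs and randomized algorithms

**Theorem 5.1.** *For subadditive costs the following hold.*

1. *Every randomized algorithm with $Q\ge2$ queries has approximation factor $\Omega(\sqrt{n/\log Q})$ for Nash welfare.*
2. *An $O(\sqrt n)$-equilibrium can be found in randomized polynomial time.*
3. *An $O(\sqrt{n/\log n})$-equilibrium can be found by a randomized algorithm with polynomially many queries and unrestricted computation.*

*Proof of part 1.* Let $H$ be a uniformly random subset of $N$. Put $d(T)=2|T\setminus H|$ and $\tau=\lceil\sqrt{2n\ln(20Q)}\rceil$. For nonempty $T$ define

$$f^0(T)=3\tau+|T|,\qquad f(T)=3\tau+\operatorname{median}\{d(T)-\tau,\ |T|,\ d(T)+\tau\}.$$

A median of monotone functions is monotone, so $f$ is monotone. On nonempty sets,

$$d(T)+2\tau\le f(T)\le d(T)+4\tau. \tag{5.1}$$

Hence, for nonempty $S$ and $T$,

$$f(S\cup T)\le d(S)+d(T)+4\tau\le f(S)+f(T),$$

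and $f$ is subadditive.

The difference $d(T)-|T|$ is a sum of $|T|$ independent signs. By Hoeffding's inequality,

$$\Pr[f(T)\ne f^0(T)]\le2e^{-\tau^2/(2n)}\le\frac1{10Q}.$$

Clearly $\rho_{f^0}(\mathbf 1)\le1$. On the other hand $f(H)\le4\tau$, and $|H|\ge n/3$ with probability at least $9/10$. Lemma 3.2 gives the lower bound $n/(12\tau)$. ∎

**Remark.** By (5.1), the hard function is within a factor of two of a fixed cost plus an additive cost. That function is submodular, and is a sum of the nonexclusive and exclusive kinds of cost discussed in [11].

For the upper bounds we cannot use Lemma 4.2, since the marginal costs of a subadditive function need not be subsidy-free. We average them instead. The *Shapley value* $\phi$ of a group $U$ gives each member her expected marginal cost in a uniformly random order of $U$.

**Lemma 5.1.** *If $f$ is subadditive, then $\phi(T)\le\frac\pi2\sqrt{|T|}\,f(T)$ for all $T\subseteq U$. A $(1,\kappa)$-share with $\kappa(t)=3\sqrt t$ can be found with probability $1-\delta$ using $O(n^2\log(n/\delta))$ queries.*

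*Proof.* Let $R_q$ contain each member of $U$ independently with probability $q$. Generating the order from independent uniform arrival times gives Owen's formula [14]:

$$\phi_i=\int_0^1\mathbf E\big[f(R_q\cup\{i\})-f(R_q\setminus\{i\})\big]\,dq=\int_0^1\frac{\operatorname{Cov}(f(R_q),\mathbf 1_{i\in R_q})}{q(1-q)}\,dq .$$

We sum over $i\in T$. The variable $f(R_q\setminus T)$ is independent of $|R_q\cap T|$, so

$$\phi(T)=\int_0^1\frac{\operatorname{Cov}\big(f(R_q)-f(R_q\setminus T),\ |R_q\cap T|\big)}{q(1-q)}\,dq .$$

By monotonicity and subadditivity, the first variable lies in $[0,f(T)]$. So its standard deviation is at most $f(T)/2$. The second has standard deviation $\sqrt{|T|q(1-q)}$. The bound follows from the Cauchy–Schwarz inequality and $\int_0^1dq/\sqrt{q(1-q)}=\pi$.

For the share, average the marginal cost vectors of $O(n\log(n/\delta))$ random orders. The average is nonnegative and sums to exactly $f(U)$.

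Each marginal cost of $i$ lies in $[0,f(\{i\})]$. By Hoeffding's inequality, with probability $1-\delta$ the average is within $f(\{i\})/\sqrt n$ of $\phi_i$ for every $i$. The total error on a set $T$ is then at most $\sqrt{|T|}f(T)$, and $\pi/2+1<3$. ∎

In the rest of this section $T^*$ solves the seller's problem and $V=w(T^*)$. For $0\le k\le\lceil\log_2n\rceil$ let

$$A_k=\{i:w_i\le2^kV/n\},\qquad T_k=T^*\cap(A_k\setminus A_{k-1}),$$

where $A_{-1}=\emptyset$. The sets $T_k$ partition $T^*$, and

$$w(A_k)\le2^kV,\qquad\qquad |T_k|\le2^{1-k}n. \tag{5.2}$$

*Proof of part 2.* Run the algorithm of Section 4 with the shares of Lemma 5.1, and let $r$ be the ratio it finds. It needs at most $n^2$ shares, so we take $\delta=1/(3n^2)$.

Apply Lemma 4.1 to $T_k\subseteq A_k$ with $\lambda=(2k+2)\ln2$. By (5.2),

$$w(T_k)\le3(2k+2)\sqrt{2^{1-k}n}\;r f(T^*)+2^{-k-2}V .$$

The last terms sum to at most $V/2$, and the series $\sum_k(k+1)2^{-k/2}$ converges. Hence $V\le O(\sqrt n)\,rf(T^*)$. Now apply Theorem 3.1. ∎

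To gain the remaining factor of $\sqrt{\log n}$, we build a random group by raising inclusion probabilities in steps. A single sample of polynomial size lets us evaluate exponentially many candidate steps.

Fix an integer $1\le h\le n$, a number $v>0$, and a set $U$ whose members all have $f(\{i\})\le v$. Let

$$J=\left\lceil\frac{(hn)^{1/4}}{\sqrt{\ln n}}\right\rceil,\qquad\epsilon=\frac{\pi}{2J}.$$

For a vector of levels $\ell\in\{0,\dots,J\}^U$, include each $i\in U$ independently with probability $\sin^2(\epsilon\ell_i)$. Let $F(\ell)$ be the expected cost of the resulting group. Call $i$ *saturated* if $\ell_i=J$. Such a buyer is always included.

**Lemma 5.2.** *Fix $\ell$. With $O(n^{15}(n+\log(1/\delta)))$ queries one can, with probability $1-\delta$, estimate $F(\ell+\mathbf 1_S)$ within $v/2$ simultaneously for all sets $S$ of at most $h$ unsaturated buyers.*

*Proof.* We use importance sampling. For an unsaturated buyer $i$, let $P$ and $P'$ be the laws of her indicator at levels $\ell_i$ and $\ell_i+1$. The vectors $\sqrt P$ and $\sqrt{P'}$ are unit vectors in the plane at angle $\epsilon$. Therefore

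$$\sum_{\xi\in\{0,1\}}\frac{(P(\xi)-P'(\xi))^2}{P(\xi)+P'(\xi)}\le2\sum_{\xi\in\{0,1\}}\left(\sqrt{P(\xi)}-\sqrt{P'(\xi)}\right)^2\le2\epsilon^2 .$$

Let $\sigma=\frac12\sqrt{h/n}$ and $D=(1-\sigma)P+\sigma P'$. Then $D\ge\sigma(P+P')$. Also $P-D=\sigma(P-P')$ and $P'-D=(1-\sigma)(P'-P)$. It follows that

$$\mathbf E_D\big[(P/D)^2\big]\le1+2\sigma\epsilon^2,\qquad\qquad\mathbf E_D\big[(P'/D)^2\big]\le1+2\epsilon^2/\sigma .$$

Draw a group $R$ by including all saturated buyers and sampling each other buyer of $U$ independently from her law $D$. This distribution does not depend on $S$.

Let $Z_S(R)$ be the likelihood ratio of the distribution at $\ell+\mathbf 1_S$ to this one. By independence,

$$\mathbf E[Z_S^2]\le\exp\big(2\epsilon^2(n\sigma+h/\sigma)\big)=\exp\big(5\epsilon^2\sqrt{hn}\big)\le n^{5\pi^2/4}\le n^{13}.$$

Since $f(R)\le nv$, the variable $Z_S(R)f(R)$ has mean $F(\ell+\mathbf 1_S)$ and variance at most $n^{15}v^2$. By Chebyshev's inequality, the average of $16n^{15}$ samples is within $v/2$ of the mean with probability at least $3/4$.

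The median of $O(n+\log(1/\delta))$ such averages fails with probability at most $\delta2^{-n}$. The same queried groups serve for every $S$, so a union bound finishes the proof. ∎

Now fix also a number $a>0$. The *walk* on $U$ starts at $\ell=0$ and repeats the following step:

- Apply Lemma 5.2 with fresh samples. Its estimates include one for $F(\ell)$, from $S=\emptyset$.
- Search for a set $S$ of at most $h$ unsaturated buyers such that $w(S)\ge a$ and the estimate of $F(\ell+\mathbf 1_S)-F(\ell)$ is at most $2v$.
- If there is one, add $\mathbf 1_S$ to $\ell$. Otherwise stop and return the set $U'$ of saturated buyers.

The walk raises $\ell$ at most $nJ$ times. The search over $S$ takes exponential time but makes no queries.

**Lemma 5.3.** *If all estimates are accurate, then*

1. *$f(U')\le3vJ\,w(U)/a$;*
2. *every set $G$ with $|G|\le h$ and $f(G)\le v$ satisfies $w((G\cap U)\setminus U')<a$.*

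*Proof.* Each step raises $\sum_iw_i\ell_i$ by at least $a$, so there are at most $Jw(U)/a$ steps. Each step raises $F$ by at most $3v$, and $F(0)=0$. At the end the random group always contains $U'$, so $f(U')\le F(\ell)$. This proves the first claim.

For the second, consider $S=(G\cap U)\setminus U'$ at the end of the walk. Couple the random groups at $\ell$ and $\ell+\mathbf 1_S$ so that they agree outside $S$. Subadditivity gives

$$F(\ell+\mathbf 1_S)-F(\ell)\le f(S)\le v,$$

so the estimated increase is at most $2v$. The walk did not take this step, and therefore $w(S)<a$. ∎

*Proof of part 3.* For parameters $h,v,a,\theta$, let

$$U_0=\{i:\ w_i\le\theta,\ f(\{i\})\le v\}.$$

Let $U_{l+1}$ be the result of the walk on $U_l$, for $0\le l<3(\lceil\log_2n\rceil+1)$. The algorithm tries:

- every integer $1\le h\le n$;
- every $\theta$ among the $w_i$;
- every $v$ of the form $2^lf(\{i\})$ and every $a$ of the form $2^lw_i$, where $l$ is an integer with $|l|=O(\log n)$.

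It returns the nonempty group of largest ratio among all those produced. The number of queries is polynomial. With $\delta$ a small inverse polynomial, all estimates are accurate with probability at least $2/3$. We assume that they are.

Since $\sum_{k\ge0}(k+1)^{-2}<2$, some class $G=T_k$ has $w(G)\ge V/(2(k+1)^2)$. Take $h=|G|$ and $\theta=\max_{i\in G}w_i$.

Both $f(T^*)$ and $V$ are within a factor $n$ of the corresponding value for some single member of $T^*$. So the algorithm tries values with

$$f(T^*)\le v\le2f(T^*),\qquad\qquad\frac{V}{24(k+1)^3}\le a\le\frac{V}{12(k+1)^3}.$$

For these parameters $G\subseteq U_0\subseteq A_k$.

Let $t=3(k+1)$. By the second claim of Lemma 5.3 and by (5.2),

$$w(U_t)\ge w(G)-ta\ge\frac V{4(k+1)^2}\ge2^{-2k-2}V>2^{-t}w(U_0).$$

Hence $w(U_{l+1})>w(U_l)/2$ for some $l<t$. The first claim of Lemma 5.3 now gives

$$\frac{w(U_{l+1})}{f(U_{l+1})}\ge\frac a{6vJ}\ge\frac{\rho_f(w)}{288(k+1)^3J}.$$

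By (5.2), $J\le1+2^{(1-k)/4}\sqrt{n/\ln n}$. The quantity $(k+1)^32^{-k/4}$ is bounded and $k=O(\log n)$. Therefore

$$(k+1)^3J=O\big(\log^3n+\sqrt{n/\log n}\big)=O\big(\sqrt{n/\log n}\big).$$

Theorem 3.1 completes the proof. ∎

## 6 Subadditive costs and deterministic algorithms

The sampling in Section 5 cannot be avoided. The adversary below chooses the cost function after seeing all the queries, in the spirit of the lower bound for sketching in [1].

**Theorem 6.1.** *For subadditive costs, every deterministic algorithm with $Q\ge n$ queries has approximation factor $\Omega(n/\log Q)$ for Nash welfare. An $O(n/\log n)$-equilibrium can be found in deterministic polynomial time.*

*Proof.* For the upper bound, split the buyers into $O(n/\log n)$ blocks of size at most $\lceil\log_2n\rceil$, and query every subset of every block. Some block contains an $\Omega(\log n/n)$ fraction of $w(T^*)$, where $T^*$ solves the seller's problem. The part of $T^*$ in that block costs at most $f(T^*)$. Now apply Theorem 3.1.

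For the lower bound, let $s=\lceil\log_2(8Q)\rceil$, and put $f^0(T)=s+|T|$ for nonempty $T$. Run the algorithm on $M(f^0)$. Let $\mathcal A$ consist of all singletons and all nonempty sets at which $f^0$ was evaluated. Then $|\mathcal A|\le2Q$.

We claim that some set $H$ with $|H|\ge n/3$ has the following property. For all $k\ge0$ and $T,S_1,\dots,S_k\in\mathcal A$,

$$T\setminus\bigcup_lS_l\subseteq H\quad\Longrightarrow\quad\Big|T\setminus\bigcup_lS_l\Big|<(k+1)s. \tag{6.1}$$

Indeed, a uniformly random $H$ violates (6.1) with probability at most

$$\sum_{k\ge0}(2Q)^{k+1}2^{-(k+1)s}\le\frac13 .$$

It has $|H|\ge n/3$ with probability at least $9/10$, which proves the claim.

Give each $S\in\mathcal A$ the cost $f^0(S)$, and add $H$ at cost $2s$. Let $f(T)$ be the least cost of covering $T$ by these sets. Then $f$ is a subadditive cost function.

We show that $f(T)=f^0(T)$ for every $T\in\mathcal A$. The set $T$ covers itself, and any cover that avoids $H$ costs at least $s+|T|$. By (6.1), a cover by $H,S_1,\dots,S_k$ costs

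$$2s+ks+\sum_l|S_l|\ \ge\ (k+2)s+|T|-(k+1)s\ =\ f^0(T).$$

So the algorithm behaves identically on $M(f)$ and $M(f^0)$. By Lemma 3.1, its output has Nash welfare at most $1$, while $M(f)$ has $W^*\ge|H|/f(H)\ge n/(6s)$. ∎

**Remark.** The upper bound uses only monotonicity. Thus subadditivity improves the factor attainable by deterministic algorithms with polynomially many queries by at most a constant.

## 7 An application to network pricing

Consider a sender who leases capacity in a directed network, at a cost of $c_e$ per unit on edge $e$, and sells a broadcast to receivers. The leasing budget plays the role of the supply in (2.1).

With network coding, as in [11], a group $T$ is served at unit rate if the leased capacities $y$ admit a unit flow to each member separately. Let $f(T)$ be the least value of $c\cdot y$ that achieves this, and let $y^T$ attain it.

Suppose that weights $\lambda_S\ge0$ cover each member of $T$ to the extent of at least one. Then the capacities $\sum_S\lambda_Sy^S$ serve $T$. So $f(T)\le\sum_S\lambda_Sf(S)$, and this property is equivalent to fractional subadditivity [6].

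If each group must instead be served on a single directed tree, its cost is subadditive, since the union of two trees contains a tree that reaches both groups.

Every cost function in either class arises in this way. Given $f$, create a relay node for each nonempty set $S$. Join the sender to it by an edge of cost $f(S)$, and join it to the members of $S$ by free edges. Then:

- With coding, the cost of $T$ is that of its cheapest fractional cover. This equals $f(T)$ when $f$ is fractionally subadditive.
- On a tree, the cost of $T$ is that of its cheapest integral cover. This equals $f(T)$ when $f$ is subadditive.

These networks are exponentially large, so our lower bounds say nothing about networks given explicitly. They apply to a market maker who deals with several senders and can only ask each of them to quote a cost for a group. With polynomially many quotes and randomization, the best factor such a market maker can guarantee is $\Theta(\log^2n)$ if the senders use coding, and $\Theta(\sqrt{n/\log n})$ if they use trees.
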